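# LONGER RUNS AND SMALLER GAINS CAN DESTROY THE CONVERGENCE OF MARKOVIAN STOCHASTIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the stochastic algorithm for maximum likelihood in a Gibbs model converges almost surely. We ask whether it still does when the gains are reduced, or when the sampler is run longer between updates. It need not. For an explicit model with two parameters and seven binary sites, and for regular gains $\gamma_n$ lying between $n^{-1+\varepsilon}$ and $n^{-\varepsilon}$, the algorithm with one Gibbs sampler step per update converges almost surely if and only if $\sum\gamma_n^2=\infty$. This is one case of an exact criterion which also covers growing deterministic run lengths. Run lengths which grow exponentially with the parameter can destroy convergence as well. With three parameters, the set of $b\in(0,1)$ for which the gains $n^{-b}$ give almost sure convergence can be any prescribed compact interval. The models are built for the purpose and have many-body interactions.

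## 1. INTRODUCTION

A Robbins–Monro algorithm driven by a Markov chain may diverge although its mean differential equation is globally stable, because the chain can fall behind the parameter. Two precautions are standard: to reduce the gains, and to simulate longer between updates. We show that each of them can cause the divergence which it is meant to prevent.

Let $\Omega$ be finite and let $H:\Omega\to\mathbb R^d$ be such that $0$ is interior to the convex hull of $H(\Omega)$. Set

$$\pi_\theta(x)=e^{-\langle\theta,H(x)\rangle}/Z_\theta,\qquad h(\theta)=\pi_\theta H=-\nabla\log Z_\theta. \tag{1}$$

The function $\log Z_\theta$ is strictly convex and coercive. Hence $h$ has a unique zero $\hat\theta$, which attracts all solutions of $\dot\theta=h(\theta)$. It is the maximum likelihood estimator for any sample on which $H$ has mean zero.

We consider the algorithm of Younes [15]. Let $P_\theta$ be the Gibbs sampler for $\pi_\theta$. Given $\theta_n$ and a configuration $X^n$, perform $k_n$ steps of $P_{\theta_n}$ from $X^n$. Call the resulting states $Y^{n+1,1},\dots,Y^{n+1,k_n}$, and put

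$$\theta_{n+1}=\theta_n+\frac{\gamma_{n+1}}{k_n}\sum_{k=1}^{k_n}H(Y^{n+1,k}),\qquad X^{n+1}=Y^{n+1,k_n}. \tag{2}$$

With short runs, this is the method known in machine learning as persistent contrastive divergence (see [11]).

Almost sure convergence holds if $k_n=1$ and $\gamma_n=a/n$ with $a$ small [14]. It holds for all decreasing gains with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$ if $k_n\ge e^{a'|\theta_n|}$ with $a'$ large, under a restriction on the decreases of $k_n$ [15]. Following an idea of Künsch, [15, §6.3] also derives a necessary condition from the existence of a metastable state. That condition becomes easier to satisfy when the gains are smaller or the runs longer.

Later work obtains stability from truncations or projections [1, 3], or from drift conditions [2, 9]. The last two references allow all gains $n^{-b}$ with $0<b<1$. In related problems where a threshold has been located, the safe side is that of small gains or fast sampling. See [8] for the two-armed bandit, [10] for heavy-tailed noise, and [12] for a mean-field analysis of spherical Boltzmann machines.

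This suggests a comparison principle: if (2) converges almost surely for some choice of $(\gamma_n,k_n)$, it should do so for smaller gains (with infinite sum) and longer runs. We have not found this question in the literature, and we answer it in the negative. For each $\delta>0$ we construct a two-parameter model in which, for the deterministic schedules of section 3,

$$\theta_n\to\hat\theta\ \text{ almost surely}\iff\sum_n\gamma_n^{1+\delta}k_n^{-\delta}=\infty .$$

When $\delta=1$ and $k_n=1$, convergence is therefore almost sure exactly when the usual condition $\sum\gamma_n^2<\infty$ fails. We also show that the exponential rule of [15], used with $0<a'<1$, can spoil an algorithm which converges with $k_n=1$. Finally, a third parameter lets us confine the good exponents $b\in(0,1)$ to any compact interval, even a single point.

On the diverging trajectories of the two-parameter model, the chain is never trapped for good. The parameter keeps moving around $\hat\theta$ at a distance of order $\log n$, and only an untimely jump of the sampler can stop it. Smaller gains and longer runs make such jumps rarer. The criterion thus resembles Hajek's condition for simulated annealing [6], although the likelihood has no other local maximum. It was observed in [11] that large parameter updates can help a persistent chain to move. Non-monotone stability conditions are known in queueing theory [5].

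Section 2 describes the models and section 3 the hypotheses. The results are stated in section 4 and proved in sections 5 and 6. Section 7 discusses their scope.

## 2. EXAMPLES

### 2.1. The sampler

Throughout, $\Omega=\{-1,1\}^s$ and $0<p\le 1/s$. In one step, each site is selected with probability $p$, and the selected site is resampled from its conditional law. With probability $1-sp$ nothing is done. The usual random scan is $p=1/s$. If $y$ differs from $x$ at one site and $\Delta=\langle\theta,H(y)-H(x)\rangle$, then

$$P_\theta(x,y)=\frac{p}{1+e^{\Delta}}\in\Big[\frac p2e^{-\Delta^+},\ pe^{-\Delta^+}\Big]. \tag{3}$$

### 2.2. The two-parameter model $\mathcal M_\delta$

For $\delta>0$, let

$$A=1+\delta,\qquad \zeta=\frac{\min(\delta,1)}{10},\qquad \epsilon=\frac{\zeta}{200A},\qquad M=\frac{10A}{\epsilon\zeta}, \tag{4}$$

and define three vectors of $\mathbb R^2$:

$$z=A(-1,\zeta),\qquad g=z+A\Big(1,\frac1\zeta\Big),\qquad g'=g+\Big(\frac12,\frac1{3\zeta}\Big). \tag{5}$$

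A configuration is $x=(\sigma_1,\sigma_2,\eta_1,\dots,\eta_5)\in\{-1,1\}^7$. With $\Sigma=\eta_1+\dots+\eta_5$, we set:

- $H(x)=(\sigma_1,M\sigma_2)$ if $|\Sigma|=1$. These states form the *floor*.
- $H(x)=g$ if $\Sigma=3$ and $\eta_1=-1$, and $H(x)=g'$ if $\Sigma=3$ and $\eta_1=1$. These states are *gates*.
- $H(x)=z$ if $\Sigma=5$. These states form the *well* $W_+$.

We complete the definition by $H(-x)=-H(x)$, which gives gates at $\Sigma=-3$ and a well $W_-$ at $\Sigma=-5$. A well can be entered or left only through a gate. Since $H$ is odd, $\hat\theta=0$, and any two opposite configurations form a sample with mean zero.

Here is an informal description, which the proofs do not use. Write $\theta=(u,v)$. Suppose that the sampler makes $\Lambda=e^L$ steps per unit of time of the differential equation. On the floor, $v$ is quickly brought to $0$, and $u$ approaches $0$ at unit speed. For $u>0$ the well $W_+$ lies behind a barrier of height $u$, so the chain enters it when $u\approx L$. The parameter then moves in the direction $z$. Because $g-z$ is orthogonal to $z$, the exit barrier keeps the value $(1+\delta)L$ while the parameter passes beside the origin. The gate $g'$ opens only after $u$ has fallen below $-2L$, and the motion is repeated with opposite signs. It is interrupted by early exits from the well, which occur at rate $\Lambda\cdot\Lambda^{-1-\delta}=\Lambda^{-\delta}$.

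### 2.3. The one-parameter model $\mathcal N_q$

Let $q>1$ and $x=(\xi_1,\xi_2,\xi_3)\in\{-1,1\}^3$. We set:

- $H(x)=(1+\xi_1)/2$ if $\xi_2=\xi_3=-1$ (the *cell*);
- $H(x)=q$ if $\xi_2\ne\xi_3$ (the *rim*);
- $H(x)=-40q$ if $\xi_2=\xi_3=1$ (the *pit*).

The cell has two states $x_0$ and $x_1$, with $H(x_0)=0$ and $H(x_1)=1$. Here $\hat\theta$ maximizes the likelihood of the observation $x_0$.

### 2.4. The product

The model $\mathcal M_\delta\times\mathcal N_q$ has ten sites and three parameters. Its statistic is obtained by juxtaposing the two previous ones.

## 3. HYPOTHESES

The initial condition $(\theta_0,X^0)$ is fixed and arbitrary. We write $t_n=\gamma_1+\dots+\gamma_n$.

**Hypothesis (G).** *The gains are deterministic, positive and non-increasing. For some $\epsilon_0>0$ and all large $n$, one has $n^{-1+\epsilon_0}\le\gamma_n\le n^{-\epsilon_0}$.*

Run lengths will be either deterministic (case (D)) or state-dependent (case (S)). The two cases are treated together as far as possible.

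**Hypothesis (D).** *(G) holds, $(k_n)$ is deterministic and non-decreasing, and $\Lambda_n=k_n/\gamma_{n+1}$ satisfies $\sup_n\Lambda_{2n}/\Lambda_n<\infty$. In this case we put $a'=0$.*

**Hypothesis (S).** *(G) holds, and $\Lambda_n=1/\gamma_{n+1}$ satisfies $\sup_n\Lambda_{2n}/\Lambda_n<\infty$. The length $k_n$ is a function of the past at the beginning of the run. For constants $0<a'<1$ and $C$,*
$$C^{-1}e^{a'|\theta_n|}\le k_n\le Ce^{a'|\theta_n|}.$$

## 4. CONVERGENCE THEOREMS

**Theorem 1.** *Consider (2) for $\mathcal M_\delta$, and assume (D).*

*1) Almost surely, $|\theta_n|=O(\log n)$, and either $\theta_n\to0$ or $\liminf|\theta_n|/\log n>0$.*

*2) $\theta_n\to0$ almost surely if and only if*
$$\sum_n\gamma_n^{1+\delta}k_n^{-\delta}=\infty. \tag{6}$$

**Theorem 2.** *Consider (2) for $\mathcal M_\delta$, and assume (S). If $\sum_n\gamma_n^{1+\delta(1+a'/2)}<\infty$, then $|\theta_n|\to\infty$ with positive probability.*

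**Theorem 3.** *Consider (2) for $\mathcal N_q$, and assume (D). Then $\theta_n\to\hat\theta$ almost surely if and only if*
$$\sum_n k_n\,t_n^{-q}=\infty. \tag{7}$$

**Corollary 1.** *Let $1/2<b<1$, $a>0$, $\gamma_n=an^{-b}$ and $\delta=1/b-1$. For $\mathcal M_\delta$, the algorithm with $k_n=1$ converges almost surely. It diverges with positive probability after any one of the following changes:*

*i) $b$ is replaced in the gains by some $b'\in(b,1)$;*

*ii) $k_n=\lceil(n+1)^\beta\rceil$ with $\beta>0$;*

*iii) for some $0<a'<1$,*
$$k_n=\max\big\{\lfloor e^{a'|\theta_l|}\rfloor:\ \lfloor\sqrt n\rfloor^2\le l\le n\big\}. \tag{8}$$

The rule (8) can decrease only when $n$ is a square, so it has the regularity required in [15].

**Corollary 2.** *Let $0<r_1\le r_2<\infty$, $\delta=1/r_2$ and $q=1+r_1$. Take $\gamma_n=an^{-b}$ and $k_n=\lceil(n+1)^\beta\rceil$, with $a>0$, $0<b<1$ and $\beta\ge0$. For $\mathcal M_\delta\times\mathcal N_q$, the algorithm converges almost surely to $\hat\theta$ if and only if*
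$$r_1\le\frac{b+\beta}{1-b}\le r_2 .$$
*In particular, when $k_n=1$, the set of such exponents $b$ can be any compact subinterval of $(0,1)$.*

## 5. PROOF OF THEOREMS 1 AND 2

### 5.1. Preamble

Paragraphs 5.1 and 5.2 apply to any model (1) with the sampler (3). Number the simulated states consecutively as $Y_1,Y_2,\dots$. Let $n(i)$ be the index of the run containing step $i$, so that this step uses $P_{\theta_{n(i)}}$. Put

$$w_i=\frac{\gamma_{n(i)+1}}{k_{n(i)}},\qquad \tau_i=\sum_{l\le i}w_l,\qquad \vartheta_i=\theta_0+\sum_{l\le i}w_lH(Y_l).$$

The weight $w_i$ is known before step $i$. *Time* always refers to $\tau$. The sequence $(\theta_n)$ is a subsequence of $(\vartheta_i)$, and $|\vartheta_i-\theta_{n(i)}|\le C\gamma_{n(i)+1}$, so it suffices to study $\vartheta$.

Our estimates are conditional on the past up to a step $j$, possibly a stopping time, for which $n=n(j)$ is large. We write
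$$\Lambda=\Lambda(j)=\Lambda_{n(j)},\qquad L=L(j)=\log\Lambda(j).$$
The positive constants $c,C$ may vary from line to line. They and the $o(1)$ terms may depend on the model and the schedule, but are uniform in the past. A probability is *negligible* if it is $O(\Lambda^{-K})$ for every $K$. The *window* consists of the $L^2$ units of time following step $j$. We shall use four facts.

(a) The hypotheses give $n^{\epsilon_0}\le\Lambda\le Cn^C$. Hence $L\asymp\log n$ and $\gamma_n\le\Lambda^{-c}$. They also give $\gamma_n\asymp\gamma_{n+1}$. Runs $n$ to $2n$ take time at least $cn^{\epsilon_0}$, so in the window
$$L(i)=L+O(1),\qquad w_i\asymp\Lambda^{-1}e^{-a'|\vartheta_i|}. \tag{9}$$
Moreover $w_i\le C/\Lambda$ for all $i>j$.

(b) *Freezing.* Let $m_1=\lceil L^2\rceil$. The logarithm of each non-zero entry of $P_\theta$ is Lipschitz in $\theta$, and $m_1^2\gamma_n=o(1)$. So, after any step $i\ge j$, the conditional probability of a path of length at most $m_1$ is within a factor 2 of its probability under the fixed kernel $P_{\vartheta_i}$.

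(c) In case (D), $k_n$ grows at most polynomially, so $\sum_j\Lambda(j)^{-K}<\infty$ for large $K$. If an event of negligible probability is attached to each step, then almost surely only finitely many of these events occur.

(d) Every finite path made of single-site flips and holds has positive probability.

### 5.2. An approximate Poisson equation and the noise term

Fix $0<c_0<1/2$. Let $m=\lceil\Lambda^{1/8}\rceil$ in case (D), and $m=\lceil\Lambda^{a'c_0/4}\rceil$ in case (S).

**Lemma 1.** *Let $\varphi_\theta(x)$ be bounded and uniformly Lipschitz in $\theta$, and put $\bar\varphi_\theta=\frac1m\sum_{l=1}^mP_\theta^l\varphi_\theta$. Let $U$ be a set of parameters on which $\max_x|\bar\varphi_\theta(x)|=O(\Lambda^{-c})$. In case (S), assume that $|\theta|\ge c_0L$ on $U$. Then, except with negligible probability,*
$$\sum_{j<i\le l}w_i\varphi_{\vartheta_i}(Y_i)=O(\Lambda^{-c})$$
*for all $l$ in the window such that $\theta_{n(i)}\in U$ for $j<i\le l$.*

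*Proof of lemma 1.* We use the decomposition of [4, 15], with a Cesàro approximation of the solution of the Poisson equation, as in [13]. The function $\psi_\theta=\sum_{l=0}^{m-1}(1-l/m)P_\theta^l\varphi_\theta$ satisfies
$$\psi_\theta-P_\theta\psi_\theta=\varphi_\theta-\bar\varphi_\theta. \tag{10}$$
Both $\psi_\theta$ and $P_\theta\psi_\theta$ are bounded by $Cm$ and are $Cm^2$-Lipschitz in $\theta$.

Replacing $\vartheta_i$ by $\theta_{n(i)}$ in the sum costs $O(\gamma_nL^2)$, and $\bar\varphi$ contributes $O(\Lambda^{-c}L^2)$. With the index $i$ standing for $\theta_{n(i)}$, what remains by (10) is
$$\sum w_i\big[\psi_i(Y_i)-P_i\psi_i(Y_{i-1})\big]+\sum w_i\big[P_i\psi_i(Y_{i-1})-P_i\psi_i(Y_i)\big].$$

The first sum is a martingale. Its increments have the predictable bounds $Cmw_i$, whose squares add up to at most $Cm^2L^2/\Lambda$. By the maximal Azuma–Hoeffding inequality, it exceeds $\Lambda^{-1/4}$ in norm with negligible probability.

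Summation by parts bounds the second sum by
$$Cm\Big(\Lambda^{-1}+\sum|w_{i+1}-w_i|\Big)+Cm^2L^2/\Lambda .$$
In case (D) the weights are monotone, and their total variation is at most $1/\Lambda$. In case (S) it is at most twice the sum of $\gamma_{n'+1}/k_{n'}$ over the runs $n'$ concerned, which is $O(L^2\Lambda^{-a'c_0})$. The choice of $m$ gives the result in both cases. □

The next lemma is a lock-in property (compare [4, 7]), for a ball of logarithmic radius.

**Lemma 2.** *Assume (D). Suppose that there are $m_0,c,\Gamma>0$ such that, for each $\theta$, some state $x^*$ satisfies $P_\theta^{m_0}(x,x^*)\ge ce^{-\Gamma|\theta|}$ for all $x$. Then $\vartheta_j\to\hat\theta$ almost surely on the event*
$$\liminf_j|\vartheta_j|/L(j)<1/(16\Gamma).$$

*Proof of lemma 2.* Take $\varphi_\theta=H-h(\theta)$. Doeblin's estimate gives $|\bar\varphi_\theta|\le Ce^{\Gamma|\theta|}/m$, which is $O(\Lambda^{-1/16})$ when $|\theta|\le L/(16\Gamma)+C$. The function $h$ is Lipschitz. Lemma 1, fact (c) and Gronwall's lemma therefore give the following, almost surely. After each late step with $|\vartheta_j|\le L(j)/(16\Gamma)$, the process follows the flow of $h$ for one unit of time, with error $o(1)$.

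By strict convexity, this flow does not increase the distance $r$ to $\hat\theta$. For each $\alpha>0$ there is $c_\alpha>0$ such that, in one unit of time, it brings $r$ below $\max(r-c_\alpha,\alpha)$.

On the stated event there are arbitrarily late $j$ with $|\vartheta_j-\hat\theta|+|\hat\theta|+1\le L(j)/(16\Gamma)$. Since $L(j)$ is non-decreasing, the comparison with the flow can be iterated indefinitely from such a step. It follows that $\vartheta_j\to\hat\theta$. □

### 5.3. The energy landscape of $\mathcal M_\delta$

For $\theta=(u,v)$, set
$$I(\theta)=u+v/\zeta,\qquad N(\theta)=|u|+M|v|/2,\qquad E_\theta(x)=\langle\theta,H(x)\rangle+|u|+M|v|.$$
Then $I(z)=0$ and $\max(|\theta|,|I(\theta)|)\le N(\theta)\le M|\theta|$. We call $E_\theta(x)$ the *height* of $x$. Its minimum on the floor is $0$. The symmetry $(\theta,x)\mapsto(-\theta,-x)$ will be used freely.

The second coordinates of $z,g,g'$ lie in $[0,M/2]$. Hence $E_\theta(x)\ge N(\theta)+uH_1(x)$ off the floor. Their first coordinates are $-A$, $0$ and $1/2$. In particular, every gate has height at least $|\theta|/2$.

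Define the *barrier* $B_\pm(\theta)$ as the minimum of $\max(E_\theta(x),E_\theta(W_\pm))$ over the gates $x$ adjacent to $W_\pm$. It is Lipschitz in $\theta$, and
$$B_+(\theta)\ge N(\theta),\qquad B_-(\theta)\ge N(\theta)+Au\qquad(u\ge0). \tag{11}$$

The *depth* of $W_+$ is
$$D_+(\theta)=\min\big(\langle\theta,g-z\rangle,\langle\theta,g'-z\rangle\big)=AI+\min\Big(0,\frac{u+2I}{6}\Big), \tag{12}$$
and that of $W_-$ is $D_+(-\theta)$. A state is *held* if it lies in a well of depth at least 1, and *free* otherwise. By (12), a state of $W_+$ can be held only if $I\ge1/A$ and $u\ge-8AI$.

Let $x^*$ be a floor state of height $0$. From any state outside the wells, one can reach $x^*$ without raising the height or visiting a well. First set $\sigma_1,\sigma_2$ as in $x^*$. Then step to the floor if necessary. Finally, move $\eta$ inside the connected set $\{|\Sigma|=1\}$. From a well, one first steps to its lowest gate.

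The holding probability at $x^*$ is at least $p/2$, since $x^*$ has a neighbour of equal height. Hence (3) gives an integer $m_0$ such that, with $\Gamma=2A/\zeta$,
$$P_\theta^{m_0}(x,x^*)\ge c\ \text{ for free }x,\qquad P_\theta^{m_0}(x,x^*)\ge ce^{-A|I(\theta)|}\ge ce^{-\Gamma|\theta|}\ \text{ for all }x. \tag{13}$$

Step $i$ is called held or free according to the status of $Y_i$ for the parameter $\vartheta_i$. It is a *ground step* if $Y_i$ is on the floor and $E_{\vartheta_i}(Y_i)\le1$.

### 5.4. Motion on the floor and in the wells

The mean of $H$ conditional on the floor is
$$h^0(u,v)=-\big(\tanh u,\ M\tanh(Mv)\big).$$
The flow of $h^0$ does not expand distances, and it decreases $|u|$ and $|v|$. When $N\ge2$, it decreases $N$ at speed at least $1/2$.

**Lemma 3.** *Except with negligible probability, the following holds in the window, as long as $|\vartheta|\ge L/(2M)$. The process $\vartheta$ is within $O(\Lambda^{-c})$ of a Lipschitz path $\tilde\theta$, whose velocity is $\pm z$ when the chain is in $W_\pm$, and $h^0(\tilde\theta)+O(\Lambda^{-c})$ otherwise. As long as $I(\vartheta)\ge0$ also holds, the time spent in $W_-$ is $O(\Lambda^{-c})$.*

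*Proof of lemma 3.* Fix $\theta$ and write $P=P_\theta$. Let $G$ be the set of free states off the floor. Their heights are at least $|\theta|/2-1$. By (13), the expected number of visits to $G$ before hitting $x^*$ is bounded. By reversibility,
$$P^l(x^*,y)\le\pi_\theta(y)/\pi_\theta(x^*)=e^{-E_\theta(y)}.$$
Therefore
$$\frac1m\sum_{l=0}^{m+1}P^l\mathbf 1_G\le C\big(m^{-1}+e^{-|\theta|/2}\big). \tag{14}$$

Let $\varphi_\theta=H-h^0(\theta)$ outside the wells, and $\varphi_\theta=0$ in them. Let $\chi=H/p$ on the floor, and $\chi=0$ elsewhere. At a floor state, the updates of $\sigma_1$ and $\sigma_2$ contribute exactly $H-h^0(\theta)$ to $\chi-P\chi$. The updates of $\eta$ contribute only if they lead to a gate. In the wells, $\chi-P\chi=0$. Hence
$$|\varphi_\theta-(\chi-P\chi)|\le C(\mathbf 1_G+P\mathbf 1_G).$$
After telescoping, $|\bar\varphi_\theta|$ is bounded by a multiple of the right-hand side of (14).

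Apply lemma 1 with $c_0=1/(4M)$, and let $\tilde\theta$ interpolate linearly the points $\vartheta_l-\sum_{j<i\le l}w_i\varphi_{\vartheta_i}(Y_i)$. Since $h^0$ is Lipschitz, this proves the first assertion. For the second, note that $W_-\subset G$ when $I(\theta)>-1/A$, and apply lemma 1 to $\mathbf 1_{W_-}$. □

**Lemma 4.** *Let $j$ be a ground step, with $|\vartheta_j|\le CL$ in case (S). Count time from $\tau_j$. Let $\bar\theta=(\bar u,\bar v)$ be the flow of $h^0$ started at $\vartheta_j$, and let $T$ be the time of the first visit to a well. Suppose that $0\le t\le L^2-2$ and $N(\bar\theta(t))\ge2L/3$. Then, up to negligible probabilities:*

*i) $|\vartheta-\bar\theta|=o(1)$ until time $\min(T,t+1)$;*

*ii) the probability that $T\in[t,t+1]$ and that the well visited is $W_\pm$ is at most*
$$C\Lambda\exp\big(a'|\bar\theta(t)|-B_\pm(\bar\theta(t))\big);$$

*iii) if $\bar u(t)>0$ and $|\bar v(t)|\le1$, then*
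$$\mathbf P(T>t+1)\le\exp\big(-c\Lambda e^{-(1-a')\bar u(t)}\big).$$

*Proof of lemma 4.* Because the flow does not expand distances, the velocity error in lemma 3 accumulates at most linearly. The condition $|\vartheta|\ge L/(2M)$ persists, since $N(\bar\theta)\ge2L/3-C$ up to time $t+1$. This proves i).

For ii), let $P^0_\theta$ be the chain on the complement of the wells in which moves into a well are refused. It is reversible, and its invariant law is at most $e^{-E_\theta}$. By the paths constructed for (13), it satisfies Doeblin's condition uniformly in $\theta$. Hence
$$(P^0_\theta)^l(x,y)\le e^{1-E_\theta(y)}\ \text{ if }E_\theta(x)\le1,\qquad (P^0_\theta)^l(x,y)\le e^{-E_\theta(y)}+Ce^{-cl}\ \text{ for all }x.$$
The chain killed on entering a well is dominated by $P_\theta^0$. For a gate $y$, (3) gives $e^{-E_\theta(y)}P_\theta(y,W_\pm)\le e^{-B_\pm(\theta)}$.

For $i>j$, let $i'=\max(j,i-m_1)$. By freezing, the probability, given the past at step $i'$, that the first visit to a well occurs at step $i$ and in $W_\pm$ is at most
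$$Ce^{-B_\pm(\vartheta_{i'})}+Ce^{-cm_1}.$$
By i), we need only sum over those $i$ for which step $i'$ occurs at a time in $[t-1,t+1]$ and satisfies $|\vartheta_{i'}-\bar\theta(t)|\le C$. This condition is known at step $i'$. By (9), it holds for at most $C\Lambda e^{a'|\bar\theta(t)|}$ indices, a number which is polynomial in $\Lambda$. The terms $e^{-cm_1}$ thus have a negligible sum, and ii) follows.

For iii), we may assume by i) that $|\vartheta-\bar\theta(t)|\le C$ during $[t,t+1]$. From any state outside the wells, the chain can descend to a floor state of height $0$ adjacent to a gate with $H=g$. It can then climb to that gate, of height $\bar u(t)+O(1)$, and descend into $W_+$. So each group of $m_0+2$ steps produces a visit to a well with conditional probability at least $ce^{-\bar u(t)}$. By (9), there are at least $c\Lambda e^{a'\bar u(t)}$ such groups. □

**Lemma 5.** *Let $j$ be any step, and suppose by symmetry that $I(\vartheta_j)\ge0$. Let $S$ be the next ground step, and write $\vartheta_i=(u_i,v_i)$. Except with negligible probability, at most $m_1$ free steps occur between $j$ and $S$, and for $j\le i\le S$,*
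$$\vartheta_i=\vartheta_j+(\tau_i-\tau_j)z+o(1),\qquad u_i\ge\min\big(u_j,-8AI(\vartheta_j)\big)-o(1).$$
*In particular, $I$ changes by $o(1)$, and both $\tau_S-\tau_j$ and $\max_{j\le i\le S}|\vartheta_i|$ are at most $C(1+|\vartheta_j|)$.*

*Proof of lemma 5.* By (13) and freezing, a free step is followed $m_0$ steps later by a ground step with conditional probability at least $c$. So more than $m_1$ free steps occur before $S$ with probability at most $Ce^{-cm_1}$.

Otherwise, the free steps have total weight $O(m_1/\Lambda)=o(1)$. Held steps do not change $I$. Hence $I\ge-o(1)$ throughout, and all held steps are in $W_+$. This gives the first formula. The second follows because $u\ge-8AI$ at each held step. Together they bound the elapsed time. □

### 5.5. A priori bound

**Lemma 6.** *Assume (D). There is a constant $R$ such that, almost surely, $|\vartheta_j|\le RL(j)$ for all large $j$.*

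*Proof of lemma 6.* Choose $K\ge2$ with $\sum_j\Lambda(j)^{1-K}<\infty$. Call a ground step *high* if $N(\vartheta_j)\ge KL(j)$, and *low* otherwise.

By lemma 4 ii) and (11), a high step is followed by a visit to a well within two units of time with probability $O(\Lambda^{1-K})$. Almost surely this happens only finitely often. By (c), the same is true of the exceptional events of lemmas 4 and 5. In particular, there are arbitrarily late ground steps.

After a late high step, $N$ thus decreases by at least $1/2-o(1)$ in one unit of time. A further ground step follows within time $o(1)$, since all steps in that period are free. So we reach a ground step at which $N$ is smaller by at least $1/4$. Repeating this, we eventually reach a low step.

After a late low step, lemma 5 keeps $N$ below $C(1+KL)$ up to and including the next ground step. Since $L(j)$ is non-decreasing, these two observations give the bound by induction. □

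Lemmas 2 and 6, with (13), prove part 1) of theorem 1.

### 5.6. Convergence when the series diverges

**Lemma 7.** *Assume (D) and $|\vartheta_j|\le RL$. With probability at least $cL\Lambda^{-\delta}$, the process visits the ball $\{|\theta|\le4\epsilon L\}$ within time $CL$.*

*Proof of lemma 7.* We first describe a *descent*. Start at a ground step with $|\vartheta|\le CL$, and let $t_*$ be the first time at which $N(\bar\theta)\le L+C_1$. Then $t_*\le CL$. If $t_*>0$, lemma 4 ii) and (11) give, up to a negligible term,
$$\mathbf P(T\le t_*)\le C\sum_{t=0}^{\lfloor t_*\rfloor}\Lambda e^{-N(\bar\theta(t))}\le C'e^{-C_1},$$
because $N(\bar\theta)$ decreases at speed at least $1/2$. Here $C'$ does not depend on $C_1$. Fix $C_1$ large. With probability at least $1/2$, the process then reaches a point where
$$N\le L+C,\qquad\text{and hence}\qquad |v|\le3L/M\le\epsilon\zeta L/2, \tag{15}$$
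while $|u|$ has increased by at most $o(1)$.

We now go through four phases, each lasting at most $CL$.

*Phase 1.* Wait for a ground step, using lemma 5, and perform a descent. With probability at least $1/3$, we obtain (15).

*Phase 2.* This phase is omitted if $|u|\le\epsilon L$. Otherwise suppose that $u>\epsilon L$, and wait until $u\le\epsilon L$. As long as $u\ge\epsilon L$ and $v\ge-\epsilon\zeta L$, we have $I\ge0$, so both assertions of lemma 3 apply. Each of the velocities $z$ and $h^0$ decreases $u$ at speed at least $1/2$. Neither increases the negative part $v^-$, nor the quantity $u+v^+/\zeta$. The errors, including the time spent in $W_-$, add up to $o(1)$ over a time $3L$.

Thus, except with negligible probability, the constraint on $v$ persists and the phase ends within time $3L$. Whether or not it was omitted, we now have
$$|u|\le\epsilon L,\qquad |I|\le L+C .$$

*Phase 3.* Let $S$ be the next ground step, and $S'$ the first step at which $I$ has changed by more than 1. Until $\min(S,S')$, each group of $m_0$ steps ends in a ground step with conditional probability at least $c\Lambda^{-A}$, by (13). A time interval of length $\epsilon L/A$ contains at least $c\Lambda L$ groups. So $\min(S,S')$ occurs within this time with probability at least
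$$1-(1-c\Lambda^{-A})^{c\Lambda L}\ge c'L\Lambda^{-\delta}.$$
By lemma 5, the event $S'\le S$ has negligible probability. Since $|H_1|\le A$, we therefore reach, with probability at least $cL\Lambda^{-\delta}$, a ground step with $|u|\le2\epsilon L$ and $|v|=\zeta|I-u|\le L$.

*Phase 4.* Perform a descent. With probability at least $1/2$, it ends with $|u|\le2\epsilon L+o(1)$ and $|v|\le\epsilon L$. □

Now assume (6). Choose deterministic steps $j_1<j_2<\cdots$ with $\tau_{j_{l+1}}-\tau_{j_l}\in[CL(j_l),CL(j_l)+1]$, where $C$ is the constant of lemma 7. Since $\Lambda(i)$ is non-decreasing,
$$\sum_lL(j_l)\Lambda(j_l)^{-\delta}\ge c\sum_{i>j_1}w_i\Lambda(i)^{-\delta}\ge c\sum_{n>n(j_1)}\gamma_{n+1}\Lambda_n^{-\delta}=\infty .$$
By lemmas 6 and 7 and the conditional Borel–Cantelli lemma, almost surely $|\vartheta_i|\le4\epsilon L(i)$ infinitely often. As $4\epsilon=\zeta/(50A)<1/(16\Gamma)$, lemma 2 gives $\vartheta_i\to0$.

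### 5.7. End of the proof

We treat cases (D) and (S) together. Put
$$\delta'=\delta(1+a'/2),\qquad \rho_*=L/(1-a').$$
Call $j$ a *turning step* if it is a ground step and $\vartheta_j=(u,v)$ satisfies
$$(1+\zeta)\rho_*\le|u|\le17A^2\rho_*,\qquad |v|\le|u|.$$

**Lemma 8.** *With probability at least $1-CL\Lambda^{-\delta'}$, a turning step is followed by another one, at a time distance between $cL$ and $CL$, with $u$ of the opposite sign and with $|\vartheta|\ge cL$ in between.*

*Proof of lemma 8.* Suppose $u>0$, and use the notation of lemma 4.

*Entrance in the well.* While $|\bar v|\ge1$, it decreases at speed at least $M/2$, whereas $\bar u$ decreases at speed at most 1. So $|\bar v|\le1$ holds before $\bar u$ falls below $(1-2/M)u\ge(1+\zeta/2)\rho_*$.

Let $t(x)$ be the time at which $\bar u=\rho_*-x$. For $0\le x\le\sqrt L$, we have $t(x)\le CL$, and lemma 4 iii) gives, up to a negligible term,
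$$\mathbf P(T>t(x))\le\exp\big(-ce^{(1-a')x}\big). \tag{16}$$
In particular, $T>t(\sqrt L)$ has negligible probability.

For $t\le t(\sqrt L)$, lemma 4 ii) and (11) bound the probability of entering $W_+$ during $[t,t+1]$ by
$$C\exp\big(-(1-a')(N(\bar\theta(t))-\rho_*)\big).$$
This is $O(\Lambda^{-1-2\delta})$ when $N(\bar\theta(t))\ge2A\rho_*$. For $W_-$ there is an additional factor $e^{-A\bar u(t)}$, so the bound is at most $\exp(-A\rho_*+C\sqrt L)$ for all such $t$. Both quantities are $O(\Lambda^{-\delta'})$.

Summing over integer $t$, we obtain an event $\mathcal E$, known at time $T$ and of probability at least $1-CL\Lambda^{-\delta'}$, on which:

- $T\le t(\sqrt L)$, and $\vartheta=\bar\theta+o(1)$ up to time $T$;
- the well entered is $W_+$;
- the parameter $(u_T,v_T)$ at entrance satisfies $N\le2A\rho_*+C$.

By (4), the last property implies $|v_T|/\zeta\le\epsilon\rho_*$. Let $\rho=I(u_T,v_T)$. Either $|\bar v(T)|\le1$ or $\bar u(T)\ge(1+\zeta/2)\rho_*$, and in both cases
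$$\min(\bar u(T),\rho_*)-C\le\rho\le2A\rho_*+C. \tag{17}$$
In particular $\rho\ge\rho_*-\sqrt L-C$. Summing (16) over integers $x\le\sqrt L$, we get, for every fixed $\kappa>0$,
$$\mathbf E\big[e^{\kappa(\rho_*-\rho)}\mathbf 1_{\mathcal E}\big]\le C. \tag{18}$$

*Passage beside the origin.* While the chain remains in $W_+$, the parameter moves on the line $I=\rho$. We bound the probability that the chain leaves $W_+$ before $u\le-(1+2\zeta)\rho$.

Since $u_T\le\rho+\epsilon\rho_*\le(1+2\zeta)\rho$, on this segment we have
$$|u|\le(1+2\zeta)\rho,\qquad |v|=\zeta|\rho-u|\le3\zeta\rho,\qquad |\vartheta|\le(1+5\zeta)\rho .$$
By (9), crossing it takes at most $CL\Lambda e^{a'(1+5\zeta)\rho}$ steps. Also $u\ge-2\rho$, so the depth (12) equals $A\rho$. Each step thus produces an exit with probability at most $Ce^{-A\rho}$.

Apply (18) with $\kappa=A-a'(1+5\zeta)>0$. The probability of $\mathcal E$ followed by such an exit is at most
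$$CL\,e^{L-\kappa\rho_*}=CL\,e^{-(\delta-5\zeta a')\rho_*}\le CL\Lambda^{-\delta'}.$$
Here we used $5\zeta\le\delta/2$ and $(1-a'/2)/(1-a')\ge1+a'/2$.

*Return to the floor.* If there is no such exit, apply lemma 5 at the end of the segment. Except with negligible probability, the next ground step has
$$I=\rho+o(1),\qquad -8A\rho-o(1)\le u\le-(1+2\zeta)\rho+o(1).$$
Then $|v|=\zeta|I-u|\le|u|$. The total time elapsed lies between $cL$ and $CL$, so $\rho_*$ has changed by $O(1)$. By (17), this is a turning step. Finally, $u\ge\rho_*/2$ before the entrance and $I\ge\rho_*/2$ after it, so $|\vartheta|\ge cL$ throughout. □

Turning steps occur with positive probability in arbitrarily late runs. Indeed, keep the chain on the floor, and choose $\sigma_1,\sigma_2$ so as to push $\vartheta$ towards the point $(2\rho_*,0)$. This point moves by $O(1)$ during a window, so $\vartheta$ eventually stays within $O(1)$ of it. At most two more flips give a turning step. By (d), this finite path has positive probability.

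Start from such a step, in run $n$, and apply lemma 8 repeatedly until it first fails. By (9), the conditional probability of each failure is at most $C\sum_iw_i\Lambda(i)^{-\delta'}$, where $i$ ranges over the $cL$ units of time following the current turning step. These ranges are disjoint. So the probability that a failure ever occurs is at most
$$C\sum_{l\ge n}\gamma_{l+1}\Lambda_l^{-\delta'}.$$
This series converges in case (D) when (6) fails, and in case (S) under the assumption of theorem 2. For large $n$ the bound is less than 1. Thus, with positive probability, $|\vartheta_i|\ge cL(i)$ for all large $i$. Theorems 1 and 2 are proved. □

## 6. PROOF OF THEOREM 3 AND OF THE COROLLARIES

### 6.1. Reduction to the cell

For $\mathcal N_q$, write $y_j=\vartheta_j$ and $V_j=e^{y_j}$. When $\theta\ge0$, a given pit state can be reached from any state with a total climb of at most $q\theta$. When $\theta<0$, a given rim state can be reached with a total climb of at most $q|\theta|$. These states have holding probability at least $p/2$, so lemma 2 applies with $\Gamma=q$. On the event of non-convergence we therefore have, eventually, $|y_j|>L(j)/(20q)$, with a constant sign.

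This sign cannot be negative. For $\theta<0$, the chain $P_\theta$ enters the rim from any other state with probability at least $p/2$, and leaves it with probability at most $Ce^{-(q-1)|\theta|}$. Hence $\varphi=H-q$ satisfies $|\bar\varphi_\theta|\le C(m^{-1}+e^{-(q-1)|\theta|})$. By lemma 1 and (c), $y$ would eventually increase by $q-o(1)$ in each unit of time, a contradiction.

Next, suppose that $Y_j$ is in the pit and $y_j>L(j)/(20q)$. While the chain stays there, $y$ decreases at speed $40q$. As long as $y_i>L(i)/(20q)$, the probability of an exit at the next step is at most
$$Ce^{-41qy_i}\le Cw_i^2e^{-qy_i},$$
since $w_i=e^{-L(i)}$. These probabilities add up to at most $Cw_j$. So, with probability $1-o(1)$, the process reaches $|y_i|\le L(i)/(20q)$. From the rim, with $y_j>0$, the chain moves to the pit with probability at least $c$.

Consequently, at each late step outside the cell, the event $\{y_i>L(i)/(20q)\text{ for all }i\ge j_0\}$ has conditional probability at most $1-c$. By Lévy's zero–one law, non-convergence implies almost surely that the chain eventually remains in the cell.

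Let $\mathcal T_j$ be the event that the chain is in the cell at steps $j_0,\dots,j$, and let $\mathcal T=\bigcap_j\mathcal T_j$. The probability of leaving the cell after step $j$ is at least $c\min(1,V_j^{-q})$. By the conditional Borel–Cantelli lemma,
$$\sum_jV_j^{-q}<\infty\quad\text{almost surely on }\mathcal T. \tag{19}$$
In particular, $y_j\to\infty$ on $\mathcal T$. So convergence is almost sure exactly when $\mathbf P(\mathcal T)=0$ for every $j_0$. Note that (7) is equivalent to $\sum_j\tau_j^{-q}=\infty$.

### 6.2. Divergent series

Let
$$\mu_j=\mathbf E[V_j\mathbf 1_{\mathcal T_j}],\qquad \nu_j=\mathbf E[V_j\mathbf 1_{\mathcal T_j}\mathbf 1_{Y_j=x_1}].$$
In the cell, the conditional probability that $Y_{j+1}=x_1$ is at most $(1-p/2)\mathbf 1_{Y_j=x_1}+C/V_j$. This follows from (3) when the parameter in use is non-negative, and is trivial otherwise. Therefore
$$\nu_{j+1}\le e^{w_{j+1}}\big((1-p/2)\nu_j+C\big),\qquad \mu_{j+1}\le\mu_j+w_{j+1}\nu_{j+1}.$$
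So $\nu_j$ is bounded and $\mu_j=O(\tau_j)$.

If $\mathbf P(\mathcal T)>0$, then (19) provides an event $\mathcal T'\subset\mathcal T$ of positive probability on which $\sum_jV_j^{-q}$ is bounded. But Jensen's inequality gives
$$\mathbf E[V_j^{-q}\mid\mathcal T']\ge\big(\mu_j/\mathbf P(\mathcal T')\big)^{-q}\ge c\tau_j^{-q}.$$
This is impossible under (7).

### 6.3. Convergent series

By keeping the chain on the rim for a long time, we can reach with positive probability an arbitrarily late step $j_0$ with $Y_{j_0}=x_0$ and $V_{j_0}\ge\tau_{j_0}$. Condition on such a path, and put $\alpha_j=\mathbf E[V_j^{-q}\mathbf 1_{\mathcal T_j}]$.

From either state of the cell, the next state is $x_1$ with probability at least $c/V_j$. In that case $V^{-q}$ is multiplied by $e^{-qw_{j+1}}$. Using Jensen's inequality,
$$\alpha_{j+1}\le\alpha_j-cw_{j+1}\mathbf E[V_j^{-q-1}\mathbf 1_{\mathcal T_j}]\le\alpha_j-cw_{j+1}\alpha_j^{1+1/q}.$$
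By convexity, $\alpha_{j+1}^{-1/q}\ge\alpha_j^{-1/q}+cw_{j+1}/q$. Hence $\alpha_j\le C\tau_j^{-q}$, with $C$ independent of $j_0$.

Suppose that the chain is at $x_0$ at step $j$. It may leave the cell before its next visit to $x_0$ either directly or through $x_1$. Since $V$ does not decrease in the cell, this has probability at most
$$CV_j^{-q}+CV_j^{-1}V_j^{-(q-1)}\le CV_j^{-q}.$$
So the probability of ever leaving the cell is at most $C\sum_{j\ge j_0}\tau_j^{-q}$. If (7) fails, this is less than 1 for large $j_0$. Theorem 3 is proved. □

### 6.4. The corollaries

In corollary 1 we have $b(1+\delta)=1$, so the first assertion, i) and ii) follow from (6). For iii), all indices $l$ in (8) satisfy $|\theta_l-\theta_n|\le Cn^{1/2-b}$. Hence (S) holds, and theorem 2 applies. □

For corollary 2, the conditional law of a site in one factor involves only the sites and parameters of that factor. Since $k_n$ is deterministic, each factor evolves according to (2) with the sampler (3). So convergence is almost sure if and only if both (6) and (7) hold. With $r=(b+\beta)/(1-b)$, these conditions read
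$$b(1+\delta)+\beta\delta\le1\iff r\le1/\delta,\qquad q(1-b)-\beta\le1\iff r\ge q-1 .\qquad\square$$

## 7. REMARKS

### 7.1. Convergence returns for extreme choices

Theorem 1 would be false without the lower bound on the gains in (G). For $k_n=1$ and $\gamma_n=a/n$ with $a$ small, the series (6) converges, and yet the algorithm converges almost surely [14, 15].

Likewise, theorem 2 of [15] covers the rule (8) when $a'$ is large, because of (13). In the situation of corollary 1, convergence is thus almost sure for $a'=0$ and for large $a'$, but not for $0<a'<1$. We have not determined the value of $a'$ at which it returns.

### 7.2. Comparison with metastable states

In [15, §6.3], the chain remains for ever at one state where $H\ne0$, and $|\theta_n|$ grows like $t_n$. Under (D), theorem 1 excludes this for $\mathcal M_\delta$, since $t_n\ge cn^{\epsilon_0}$ whereas $|\theta_n|=O(\log n)$.

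The model $\mathcal N_q$ is a boundary case of that argument, in which the metastable state is the observation itself and $H$ vanishes there. The parameter is then pushed only by the brief visits to $x_1$.

### 7.3. Scope

The statistic of $\mathcal M_\delta$ has many-body interactions, and the exact form of (6) uses the orthogonality of $g-z$ and $z$. We make no claim about pair interactions. The algorithm is used without projection or truncation, as in [15].

## 8. CONCLUSION

Almost sure convergence of (2) is monotone neither in the gains nor in the run lengths, even for a strictly concave likelihood and the ordinary Gibbs sampler. For regular deterministic schedules we obtained two exact criteria, (6) and (7), which act in opposite directions. In a single model they can leave exactly one good exponent $b\in(0,1)$. A convergence guarantee for one schedule therefore does not by itself extend to a schedule with smaller gains or longer runs.
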